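\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\np}{\textbf{NP}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\jwds}{\textsc{JWDS}\xspace}
\newcommand{\xc}{\textsc{X3C}\xspace}

\begin{document}

\title{A short hardness proof for Jaccard-weighted dense subgraph discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A dense group in a temporal network may gain and lose members while remaining recognizable. To find such groups, Wickrama Arachchi and Tatti proposed selecting one subgraph from each snapshot so as to maximize the total density plus $\lambda$ times the total pairwise Jaccard similarity, and showed that this problem is \np-hard. We give a much shorter proof of their result, by a direct reduction from exact cover by 3-sets. Each triple becomes an edge, each item becomes a snapshot, and the cover is read off from the equality case of one counting inequality. No auxiliary snapshots or case enumeration are needed. Replacing the edges with cliques shows that the problem is \np-hard for every fixed rational $\lambda > 0$.
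\end{abstract}

\section{Introduction}

The densest subgraph of a single graph can be computed in polynomial time~\cite{goldberg}. For a sequence of graph snapshots, the task stays easy if the snapshots are treated independently. It is also easy if the same node set must be used in all of them and the densities are summed~\cite{semertzidis}. Wickrama Arachchi and Tatti~\cite{source} introduced an intermediate problem, \jwds, where each snapshot has its own node set and similar sets earn a reward measured by the Jaccard index. Their main theoretical result is that \jwds is \np-hard.

Their reduction starts from a packing problem for triples. Items are represented by snapshots, and the subgraph chosen in a snapshot tells which triple, if any, covers the item. We keep this idea. Most of the work in their proof goes into forcing a snapshot to make exactly one choice. This takes a large number of auxiliary snapshots, a tuned weight, and an enumeration of subgraph sizes.

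Our observation is that nothing needs to be added to force the choice. If every node lies in at most three sets, then the Jaccard indices between one set and all the others sum to at most $2$, whatever the sizes of the sets. All sets reach this bound only if they come in groups of three identical sets, and these groups form an exact cover. The following small instance illustrates the effect.

\begin{example}
Take the items $1, \ldots, 6$ and the triples $A = \set{1,2,3}$, $B = \set{4,5,6}$, and $C = \set{3,4,5}$. Represent the triples by disjoint edges $a$, $b$, and $c$, and give snapshot $i$ the edges of the triples that contain $i$:
\[
	E_1 = E_2 = \set{a}, \quad E_3 = \set{a, c}, \quad E_4 = E_5 = \set{b, c}, \quad E_6 = \set{b}.
\]
The exact cover $\set{A, B}$ corresponds to selecting $a$ in the first three snapshots and $b$ in the last three. Every density is $1/2$, and the Jaccard indices sum to $6$. If instead every snapshot selects all of its edges, the densities are still $1/2$, but the Jaccard indices sum to only $2 \times 1 + 4 \times \frac{1}{2} + 2 \times \frac{1}{3} = \frac{14}{3}$.
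\end{example}

Section~\ref{sec:prel} fixes the notation and states the problem. Section~\ref{sec:compl} contains the hardness proof, followed by its extension to a fixed weight. We compare with earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusions}.

\section{Preliminary notation and problem definition}\label{sec:prel}

We use the definitions of~\cite{source}. The \emph{snapshots} $G_1, \ldots, G_k$ are simple undirected graphs $G_i = (V, E_i)$ on a common set of $n$ nodes. A \emph{solution} is a sequence $\calS = (S_1, \ldots, S_k)$ of nonempty subsets of $V$. Let $E_i(S_i)$ be the set of edges of $G_i$ with both ends in $S_i$. The \emph{density} and the \emph{Jaccard index} are
\[
	d(S_i) = \frac{\abs{E_i(S_i)}}{\abs{S_i}}
	\qquad\text{and}\qquad
	J(S_i, S_j) = \frac{\abs{S_i \cap S_j}}{\abs{S_i \cup S_j}},
\]
and the \emph{score} of a solution, for a weight $\lambda$, is
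\[
	q(\calS) = \sum_{i} d(S_i) + \lambda \sum_{i < j} J(S_i, S_j).
\]

\begin{problem}[Jaccard Weighted Densest Subgraphs (\jwds)]
The input consists of snapshots $G_1, \ldots, G_k$ and a weight $\lambda$. Find a solution with the largest score.
\end{problem}

The only outside result that we use is the \np-completeness of the following classical problem~\cite[Problem SP2]{garey}.

\begin{problem}[Exact Cover by 3-Sets (\xc)]
The input consists of items $U = \set{1, \ldots, k}$ and a nonempty family $\calC$ of 3-element subsets of $U$, called triples. Decide whether there is an \emph{exact cover}, that is, a subfamily of $\calC$ that partitions $U$.
\end{problem}

\section{Computational complexity}\label{sec:compl}

We first prove the hardness result of Wickrama Arachchi and Tatti~\cite[Proposition~1]{source}.

\begin{proposition}\label{prop:np}
\jwds is \np-hard, even if the edges of each snapshot form a matching.
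\end{proposition}

\begin{proof}
Let $(U, \calC)$ be an instance of \xc. For each triple $C \in \calC$, create a set $V_C$ of two new nodes, so that $n = 2\abs{\calC}$. For each item $i$, create a snapshot $G_i$ whose edges are the pairs $V_C$ with $i \in C$. Set $\lambda = 1/(nk^2)$. The construction takes polynomial time. We show that an exact cover exists if and only if some solution has
\[
	q(\calS) \geq k/2 + \lambda k.
\]

Given an exact cover, let $S_i = V_C$, where $C$ is the triple that covers $i$. Every density is $1/2$, and each of the $k/3$ triples of the cover gives three Jaccard indices equal to $1$. Hence $\calS$ reaches the threshold.

Conversely, let $\calS$ reach the threshold. All degrees are at most $1$, so all densities are at most $1/2$. If some $S_i$ contained an isolated node of $G_i$, we would have $d(S_i) \leq \frac{\abs{S_i} - 1}{2\abs{S_i}} \leq \frac{1}{2} - \frac{1}{2n}$. The Jaccard terms contribute at most $\lambda \binom{k}{2} < \frac{1}{2n}$, so the score would be below $k/2$. Thus no $S_i$ contains an isolated node of $G_i$. Since the densities sum to at most $k/2$, we have shown that
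\begin{equation}\label{eq:cond}
	S_i \text{ meets } V_C \text{ only if } i \in C,
	\qquad\text{and}\qquad
	\sum_{i < j} J(S_i, S_j) \geq k.
\end{equation}

We now extract an exact cover from Eq.~\ref{eq:cond}. By its first part, each node of $S_i$ lies in at most two other sets $S_j$. Therefore, for every $i$,
\begin{equation}\label{eq:count}
	\sum_{j \neq i} J(S_i, S_j) \leq \sum_{j \neq i} \frac{\abs{S_i \cap S_j}}{\abs{S_i}} \leq 2.
\end{equation}
By its second part, the $k$ left-hand sides add up to at least $2k$, so both inequalities are tight for every $i$. Tightness of the first means that intersecting sets satisfy $\abs{S_i} = \abs{S_i \cup S_j} = \abs{S_j}$, and so are equal. Tightness of the second means that every selected node lies in exactly three sets. For any item $i$, pick $v \in S_i$ and let $C$ be the triple with $v \in V_C$. Then
\[
	\set{j \mid S_j = S_i} = \set{j \mid v \in S_j} = C.
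\]
Hence grouping the items $i$ by the value of $S_i$ partitions $U$ into triples of $\calC$.
\qed
\end{proof}

This completes the proof of the original result. Like the reduction in~\cite{source}, it uses a weight that depends on the instance. As a supplement, we show that this dependence can be removed by turning the edges into cliques.

\begin{proposition}\label{prop:fixed}
For every fixed rational $\lambda > 0$, \jwds with weight $\lambda$ is \np-hard.
\end{proposition}

\begin{proof}
Modify the reduction so that each $V_C$ has $t = \lceil 2\lambda k \rceil + 1$ nodes, and the edges of $G_i$ form a clique on each $V_C$ with $i \in C$. Such a clique has density $\delta = (t - 1)/2 \geq \lambda k$. As before, an exact cover gives a solution with score $k\delta + \lambda k$.

Conversely, let $q(\calS) \geq k\delta + \lambda k$. Let $T_i$ consist of the nodes of $S_i$ that are not isolated in $G_i$, and write $f_i = \abs{S_i \setminus T_i} / \abs{S_i}$. All degrees are at most $t - 1$, so $d(S_i) \leq \delta(1 - f_i)$. A node of $S_i \cap S_j$ lies in $T_i \cap T_j$, in $S_i \setminus T_i$, or in $S_j \setminus T_j$, so
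\[
	J(S_i, S_j) \leq \frac{\abs{T_i \cap T_j}}{\abs{S_i}} + f_i + f_j.
\]
Each node lies in at most three sets $T_j$, so $\sum_{j \neq i} \abs{T_i \cap T_j} \leq 2\abs{S_i}$. Summing the displayed bound over ordered pairs $i \neq j$ and halving gives $\sum_{i < j} J(S_i, S_j) \leq k + (k - 1)\sum_i f_i$. Consequently,
\[
	q(\calS) \leq k\delta + \lambda k - \bigl(\delta - \lambda(k - 1)\bigr) \sum_i f_i.
\]
Since $\delta > \lambda(k - 1)$, every $f_i$ is $0$, which is the first part of Eq.~\ref{eq:cond}. The second part holds because the densities sum to at most $k\delta$. The last paragraph of the previous proof does not use the sizes of the sets $V_C$, so it again yields an exact cover.
\qed
\end{proof}

\section{Related work}\label{sec:related}

We review the earlier proof, other dense subgraph problems on several snapshots, and related results on the Jaccard index.

\textbf{The earlier hardness proof:}
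The closest work, and the only earlier proof that we know of, is that of Wickrama Arachchi and Tatti~\cite{source}. Representing items by snapshots, and letting the Jaccard terms reward three items for agreeing on a triple, are their ideas. They reduce from 3-set packing in which every item occurs in exactly two sets. For $r$ items, they use $2r$ star snapshots and $2rn^4$ auxiliary snapshots, with $\lambda = 0.55/(2rn^4)$. Their analysis first determines the subgraphs of the auxiliary snapshots. It then shows, by separating the score into terms of different magnitudes and enumerating cases, that every other subgraph has four nodes. Finally, it counts the nodes shared by two or three subgraphs. Eq.~\ref{eq:count} holds for sets of all sizes, so our proof needs neither the auxiliary snapshots nor any control over the sizes.

A journal version of their paper~\cite{journal} also studies a variant in which the pairwise Jaccard indices must reach a given threshold. We have seen only the abstract of that version, and the comparison above refers to~\cite{source}.

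\textbf{Dense subgraphs common to several snapshots:}
When one node set is used for all snapshots, the complexity depends on how the densities are combined. Their sum can be maximized in polynomial time~\cite{semertzidis}. Maximizing their minimum, proposed by Jethava and Beerenwinkel~\cite{jethava}, was shown to be \np-hard by Charikar et al.~\cite{charikar}. Maximizing the sum while bounding the difference between the largest and the smallest density is also \np-hard~\cite{fair}.

\textbf{Optimizing the Jaccard index:}
Chierichetti et al.~\cite{median} proved that it is \np-hard to find one set with the largest total Jaccard similarity to given sets. We do not use this result. Our construction was suggested by the min-hash identity of Broder~\cite{broder}: under a uniformly random order of the nodes, $J(S, T)$ is the probability that $S$ and $T$ have the same first node. Replacing every set with its first node thus preserves the Jaccard sum in expectation, which explains why a snapshot need not be forced to make a single choice. In the proof, Eq.~\ref{eq:count} takes the place of this identity.

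\section{Concluding remarks}\label{sec:conclusions}

We proved that \jwds is \np-hard using one edge per triple and one snapshot per item. The densities serve only to exclude isolated nodes, and the Jaccard terms produce the exact cover. With cliques in place of edges, the argument covers every fixed positive rational weight.

Both reductions let the number of snapshots grow with the instance. They therefore do not settle the complexity for a constant number of snapshots, nor do they rule out a polynomial-time approximation scheme.

\end{document}
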